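# The communication cost of an uneven row splitting of a system of linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A parallel splitting method for an $n\times n$ linear system stores $l\le n/2$ equations on one processor and the other $n-l$ on a second one. We ask how the number of bits which they must exchange depends on $l$. The equations of the second processor are assumed to be independent. Among their solutions in the unit ball, it has to find one whose distance to the solution set of the first processor is within $\varepsilon$ of the minimum. Neither symmetry nor a bound on the condition number is assumed. We give a randomized prediction-correction method which uses $O(\min\{l/\varepsilon^2,\sqrt{ln}/\varepsilon\})$ bits. For $\varepsilon$ below an absolute constant and $l\ge\varepsilon^{-12}$, we prove a matching lower bound for all randomized protocols, with any local computation and any number of rounds. The lower bound holds for nonsingular systems and, separately, for possibly singular systems which have an exact solution in the unit ball.

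**Keywords:** System of linear equations; row splitting; parallel iteration; communication complexity; Fisher information.

**Mathematics subject classification:** 65F10, 65Y05, 68Q11, 90C25

## 1 Introduction

Large linear systems are often stored by rows on several processors, and the traffic between the processors can then cost more than the arithmetic. We consider the system
$$Ax=b,\qquad A\in R^{n\times n},\ b\in R^n, \tag{1.1}$$
cut after row $l\le n/2$:
$$M=A(1:l,:),\quad p=b(1:l),\qquad N=A(l+1:n,:),\quad q=b(l+1:n). \tag{1.2}$$
Processor I holds $(M,p)$ and processor II holds $(N,q)$.

Peng and Wu [17], building on He [12], solve (1.1) by an inexact parallel splitting augmented Lagrangian method. One processor works on $Mx=p$, the other on $Ny=q$, and a multiplier drives $x-y$ to zero. They emphasize robustness with respect to the condition number. The position $l$ of the cut is left free, and vectors of length $n$ are exchanged whatever it is. How much cheaper does the problem become when one processor holds only a small share of the rows?

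We measure accuracy by the disagreement $\|x-y\|$, which does not depend on how each processor scales its equations. Let
$$\mathcal X=\{x: Mx=p\},\qquad \mathcal Y=\{y: Ny=q,\ \|y\|\le1\},$$
where $\|\cdot\|$ is the Euclidean norm. The problem is
$$g^*=\min_{y\in\mathcal Y}g(y),\qquad g(y)=\operatorname{dist}(y,\mathcal X). \tag{1.3}$$
If (1.1) has a solution in the unit ball, then $g^*=0$. Every $y\in\mathcal Y$ satisfies $\|Ay-b\|\le\|A\|\,g(y)$.

**Definition 1.1.** *An input is admissible if $\mathcal X$ and $\mathcal Y$ are nonempty and $N$ has full row rank. In a protocol the processors share random numbers and send bits to each other. The bits sent so far (the transcript) and the random numbers determine who sends next. Each bit is a Borel function of these and of the sender's data. The protocol uses $B$ bits if it never sends more than $B$. It solves an input to accuracy $\varepsilon$ if, with probability at least $2/3$, processor II outputs $y\in\mathcal Y$ with $g(y)\le g^*+\varepsilon$.*

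Tsitsiklis and Luo [20] proved lower bounds of order $n\log(1/\varepsilon)$ bits for minimizing a sum of two convex functions. Alistarh and Korhonen [2] and Ghadiri et al. [11] obtained bounds of this type for many processors. Vempala, Wang and Woodruff [21] studied the exact solution of row-partitioned systems with integer entries. Arjevani and Shamir [3] proved lower bounds on the number of rounds which are polynomial in $1/\varepsilon$. They assumed that the iterates stay in certain linear spans, and asked for bounds without such an assumption. Dereziński, Epperly and Meyer [9] determined the number of matrix-vector products needed for (1.1).

Estimating one inner product of unit vectors to accuracy $\varepsilon$ takes $\Theta(1/\varepsilon^2)$ bits in high dimension, by Kremer, Nisan and Ron [14] and Chakrabarti and Regev [7]. This is a close relative of the case $l=1$. None of these works determines how the cost of (1.3) depends on $l$.

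Two natural guesses are $n/\varepsilon$, since the iterates have length $n$, and $l/\varepsilon$, since only $l$ unknowns remain after processor II has solved its own equations. At high accuracy the answer is their geometric mean.

**Theorem 1.1.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $1\le l\le n/2$, $0<\varepsilon<1$ and*
$$B^*=\min\Big\{\frac{l}{\varepsilon^2},\ \frac{\sqrt{ln}}{\varepsilon}\Big\}.$$

*(a) Some protocol solves all admissible inputs to accuracy $\varepsilon$ with at most $CB^*$ bits.*

*(b) Let $\varepsilon\le\varepsilon_0$ and $l\ge\varepsilon^{-12}$. Every protocol which solves all admissible inputs with nonsingular $A$ to accuracy $\varepsilon$ uses at least $cB^*$ bits. So does every protocol which solves all admissible inputs with $g^*=0$ to accuracy $\varepsilon$.*

In the range of (b), the cost is therefore linear in $l$ and independent of $n$ until $l=\varepsilon^2n$. After that it grows like $\sqrt l$. Unlike [17], we do not assume that $A$ is positive definite. Symmetric systems admit a better bound, see Remark 3.2.

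Section 2 describes the method, and Section 3 proves part (a). Section 4 proves part (b). Section 5 states what remains open.

## 2 The proposed method

Let $\mathcal R$ be the row space of $M$ and $\mathcal K$ the null space of $N$. Both have dimension at most $l$. Let $x_0$ and $y_0$ be the solutions of least norm of $Mx=p$ and $Ny=q$. Then $\mathcal Y$ is a ball in $y_0+\mathcal K$ with centre $y_0$ and radius at most one. If $\Lambda$ is the unit ball of $\mathcal R$, then
$$g(y)=\max_{\lambda\in\Lambda}\lambda^T(y-x_0). \tag{2.1}$$
So (1.3) becomes a monotone variational inequality for $w=(y,\lambda)\in\mathcal W=\mathcal Y\times\Lambda$, with the operator
$$F(w)=\big(P_{\mathcal K}\lambda,\ P_{\mathcal R}(x_0-y)\big).$$
Here $P$ denotes projection. The linear part $Jw=(P_{\mathcal K}\lambda,-P_{\mathcal R}y)$ has norm at most one. Processor II updates $y$ and processor I updates $\lambda$.

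Given $\nu>0$, a vector $v\in R^n$ is transmitted inexactly as follows. The sender transmits $r=\lceil\|v\|/\nu\rceil$ in unary, with $r+1$ bits. If $v=0$, we put $\mathcal C(v)=0$. Otherwise the sender takes fresh shared vectors $a_1,\dots,a_l\sim\mathcal N(0,I_n)$ and transmits independent random signs $s_i$ with
$$E[s_i\mid a_i]=\frac{\|v\|}{r\nu}\operatorname{sign}(a_i^Tv).$$
Both processors then form
$$\mathcal C(v)=\sqrt{\frac\pi2}\,\frac{r\nu}{l}\sum_{i=1}^l s_ia_i. \tag{2.2}$$
For a pair in $R^n\times R^n$, the map $\mathcal C$ is applied to each component by the processor which owns it.

**The proposed method**

Step 0. Given $T\ge1$, choose one of the settings
$$\text{(i)}\ \ \alpha=0,\ \ \tau=\frac1{\sqrt T},\ \ \nu=1;\qquad\quad \text{(ii)}\ \ \alpha=\frac{l}{20n},\ \ \tau=\sqrt{\frac{\alpha}{18}},\ \ \nu=\frac1{\sqrt{\alpha T}}.$$
Set $w^0=(y_0,0)$, $h^0=(0,0)$ and $k=0$.

Step 1. Put $\bar w^k=(1-\alpha)w^k+\alpha h^k$, and compute in parallel the predictor
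$$\widehat w^k=(\widehat y^k,\widehat\lambda^k)=P_{\mathcal W}\big[\bar w^k-\tau F(h^k)\big]. \tag{2.3}$$

Step 2. Exchange $c^k=\mathcal C(\widehat w^k-h^k)$, and compute in parallel the corrector
$$w^{k+1}=P_{\mathcal W}\big[\bar w^k-\tau F(h^k+c^k)\big]. \tag{2.4}$$

Step 3. By a second exchange, update the common reference point
$$h^{k+1}=h^k+\alpha\,\mathcal C(w^{k+1}-h^k). \tag{2.5}$$
Let $k:=k+1$. If $k<T$, go to Step 1. Otherwise processor II outputs $\tilde y=\frac1T\sum_{k<T}\widehat y^k$.

**Remark 2.1.** Steps 1 and 2 follow the anchored extragradient method of Alacaoglu and Malitsky [1]; see also Carmon et al. [6]. The update (2.5) comes from Mishchenko et al. [16], and sign sketches from [14]. Beznosikov et al. [5] studied compression for variational inequalities. The additional point here is that the correction step sees only $l$ of the $n$ directions of each compression error. Each processor needs one local factorization, after which an iteration takes $O(nl)$ operations.

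## 3 Convergence of the proposed method

**Lemma 3.1.** *Let $v\in R^n\times R^n$ and $\xi=\mathcal C(v)-v$. Then $E\xi=0$ and*
$$E\|J\xi\|^2\le4(\|v\|^2+2\nu^2),\qquad E\|\xi\|^2\le\frac{4n}{l}(\|v\|^2+2\nu^2).$$

**Proof:** Consider one nonzero component $v\in R^n$. Since $E[\operatorname{sign}(a^Tv)a]=\sqrt{2/\pi}\,v/\|v\|$, the estimate (2.2) is unbiased. Since $E[s_i^2a_ia_i^T]=I$, its covariance is at most
$$\frac{\pi(r\nu)^2}{2l}I\preceq\frac{4(\|v\|^2+\nu^2)}{l}I.$$
Take the trace over a subspace of dimension at most $l$, or over $R^n$, and add the two components. ∎

We use the notation
$$v^k=\widehat w^k-h^k,\qquad e^k=w^{k+1}-h^k,\qquad \xi^k=c^k-v^k,\qquad \chi^k=\mathcal C(e^k)-e^k,$$
$$\Phi_k(u)=(1-\alpha)\|w^k-u\|^2+\|h^k-u\|^2.$$

**Lemma 3.2.** *For every $u\in\mathcal W$,*
$$\begin{aligned}2\tau F(\widehat w^k)^T(\widehat w^k-u)\le{}&\Phi_k(u)-\Phi_{k+1}(u)-\alpha\|v^k\|^2-\alpha(1-\alpha)\|e^k\|^2+\tau^2\|Jc^k\|^2+\alpha^2\|\chi^k\|^2\\&+2\alpha(\chi^k)^T(h^k+\alpha e^k-u)-2\tau(J\xi^k)^T(\widehat w^k-u).\end{aligned}\tag{3.1}$$

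**Proof:** The projections (2.4) and (2.3) give
$$2\tau F(h^k+c^k)^T(w^{k+1}-u)\le\|\bar w^k-u\|^2-\|w^{k+1}-u\|^2-\|w^{k+1}-\bar w^k\|^2,$$
$$2\tau F(h^k)^T(\widehat w^k-w^{k+1})\le\|\bar w^k-w^{k+1}\|^2-\|\widehat w^k-w^{k+1}\|^2-\|\widehat w^k-\bar w^k\|^2.$$
Add these to $2\tau(Jc^k)^T(\widehat w^k-w^{k+1})\le\tau^2\|Jc^k\|^2+\|\widehat w^k-w^{k+1}\|^2$. Since $F(h^k+c^k)=F(\widehat w^k)+J\xi^k$, we get
$$2\tau\big(F(\widehat w^k)+J\xi^k\big)^T(\widehat w^k-u)\le\|\bar w^k-u\|^2-\|\bar w^k-\widehat w^k\|^2-\|w^{k+1}-u\|^2+\tau^2\|Jc^k\|^2.$$
The difference of the first two squares is affine in $\bar w^k$. Hence it is at most
$$(1-\alpha)\|w^k-u\|^2+\alpha\|h^k-u\|^2-\alpha\|v^k\|^2.$$
Finally, (2.5) gives
$$\|h^{k+1}-u\|^2=(1-\alpha)\|h^k-u\|^2+\alpha\|w^{k+1}-u\|^2-\alpha(1-\alpha)\|e^k\|^2+\alpha^2\|\chi^k\|^2+2\alpha(\chi^k)^T(h^k+\alpha e^k-u).$$
These three relations combine to (3.1). ∎

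**Theorem 3.1.** *For every admissible input we have $\tilde y\in\mathcal Y$, and*
$$E\,g(\tilde y)-g^*\le\frac{20}{\sqrt T}\ \text{ in setting (i)},\qquad E\,g(\tilde y)-g^*\le\frac{76}{T}\sqrt{\frac nl}\ \text{ in setting (ii)}.$$
*In both settings the expected number of bits is at most $20\,lT$.*

**Proof:** The set $\mathcal Y$ is convex, so $\tilde y\in\mathcal Y$. For $u=(y,\lambda)\in\mathcal W$,
$$F(\widehat w^k)^T(\widehat w^k-u)=\lambda^T(\widehat y^k-x_0)-(\widehat\lambda^k)^T(y-x_0).$$
By (2.1), the maximum over $u$ of the sum over $k$ is at least $T(g(\tilde y)-g^*)$.

Sum (3.1) over $k$. At $u=w^0$ its last line has mean zero. Replacing $w^0$ by $u$ changes the sum of the last lines by
$$2\Sigma^T(u-w^0)\le\|\Sigma\|^2+\|u-w^0\|^2,\qquad \Sigma=\sum_k(\tau J\xi^k-\alpha\chi^k).$$
The $2T$ terms of $\Sigma$ are martingale differences. Also $\Phi_0(u)+\|u-w^0\|^2\le6$ on $\mathcal W$. Maximize over $u$, take expectations and use Lemma 3.1:
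$$\begin{aligned}2\tau T\,(E\,g(\tilde y)-g^*)\le{}&6+16T\nu^2\Big(\tau^2+\frac{\alpha^2n}{l}\Big)+(9\tau^2-\alpha)\sum_kE\|v^k\|^2\\&+\Big(\frac{8\alpha^2n}{l}-\alpha(1-\alpha)\Big)\sum_kE\|e^k\|^2.\end{aligned}$$

In setting (i) we have $h^k=0$ and $\|v^k\|^2\le2$, so the right side is at most $40$. Each of the $4T$ messages has at most $l+2$ bits.

In setting (ii) the inequality gives
$$2\tau T\,(E\,g(\tilde y)-g^*)+\frac\alpha2\sum_kE\big(\|v^k\|^2+\|e^k\|^2\big)\le8.$$
This proves the error bound, and also $\sum_kE(\|v^k\|^2+\|e^k\|^2)\le16T\nu^2$. A vector $v$ costs at most $l+2+\|v\|/\nu$ bits. By the Cauchy-Schwarz inequality the expected total is at most $4T(l+2)+8T\le20\,lT$. ∎

**Proof of Theorem 1.1(a):** Take $T=\lceil\min\{(120/\varepsilon)^2,\ 456\sqrt{n/l}/\varepsilon\}\rceil$ with the corresponding setting. The expected error is at most $\varepsilon/6$. Abort if more than $120\,lT$ bits would be needed. By Markov's inequality each of the two kinds of failure has probability at most $1/6$. ∎

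**Remark 3.1.** If $A$ is nonsingular with condition number $\kappa$, then $\|y-A^{-1}b\|\le\kappa\,g(y)$ for $y\in\mathcal Y$. So a solution in the unit ball is found to within $1/4$ with $O(\min\{l\kappa^2,\kappa\sqrt{ln}\})$ bits.

**Remark 3.2.** If $A$ is known to be symmetric, both processors know its off-diagonal block. Hence they know a subspace of dimension at most $2l$ which contains $\mathcal R$. Only components in this subspace need to be compressed and sent, and the other components can be kept exactly. Lemma 3.1 and Theorem 3.1 then hold with $2l$ in place of $n$, so $O(l/\varepsilon)$ bits suffice.

## 4 Optimality of the proposed method

The notation of this section is independent of Sections 2 and 3. The constants $C$ and those in $O(\cdot)$ are absolute.

We first study a random, slightly overdetermined system. Take integers $l_0\ge10$, $1\le d\le l_0$ and $m\ge100\,l_0$, and put
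$$\rho=l_0/m,\qquad\delta=d/l_0,\qquad\rho'=(1+\delta)\rho\le1/50.$$
Let $M_0\in R^{(l_0+d)\times m}$ and $N_0\in R^{(m-l_0)\times m}$ be uniformly random matrices with orthonormal rows. Let $z\sim\mathcal N(0,I_m)$ and $\zeta,\eta\sim\mathcal N(0,SI_m)$, where $0<S\le1$. All five are independent. The processors receive
$$\text{I}:\ \big(M_0,\ M_0(z+\zeta)\big),\qquad\text{II}:\ \big(N_0,\ N_0(z+\eta)\big). \tag{4.1}$$
The projections $P=M_0^TM_0$ and $Q=I-N_0^TN_0$ have ranks $\rho'm$ and $\rho m$.

**Theorem 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let a protocol on (4.1) use $B$ bits, where $1\le B\le l_0^2S^2$. Let $\widehat z$ be a function of the transcript and the shared random numbers. Then for all $t>0$,*
$$\Pr\big(\|z-\widehat z\|^2\le tm\big)\le\frac{C_0\,t}{\rho\delta}\exp\Big(\frac{C_0\delta B}{m}\Big).$$

The proof follows the Fisher information about $z$ along the transcript. Fisher information was used under communication constraints by Barnes, Han and Özgür [4]. The quantities in (4.4) below are modelled on the updates of vector approximate message passing [18].

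**Lemma 4.1.** *Let $U$ be the projection onto a uniformly random subspace of $R^m$ of dimension $l'\le m/50$.*

*(i) For every event $\mathcal E$ of probability $\theta>0$,*
$$\big\|E[U\mid\mathcal E]-(l'/m)I\big\|_F^2\le(8/m)\ln(1/\theta).$$

*(ii) For fixed orthonormal vectors $e_1,\dots,e_r$,*
$$\Pr\Big(\sum_i\|Ue_i\|^2\ge r/16\Big)\le e^{-mr/128}.$$

**Proof:** Realize the subspace as the range of a standard Gaussian $m\times l'$ matrix $G$. Rotation invariance gives $E[GG^T\mid U]=mU$. By Jensen's inequality, every symmetric $H$ with $\|H\|\le m/4$ satisfies
$$E\,e^{\operatorname{tr}(HU)}\le\det(I-2H/m)^{-l'/2}.$$

For (i), let $R=E[U\mid\mathcal E]-(l'/m)I$, so that $\operatorname{tr}R=0$ and $\|R\|\le1$. Take $H=mR/4$. Jensen's inequality on $\mathcal E$, together with $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, gives
$$\frac m4\|R\|_F^2\le\ln\frac1\theta+\frac{l'}8\|R\|_F^2.$$

For (ii), take $H=\frac m4\sum e_ie_i^T$. The probability is at most $e^{-mr/64}2^{rl'/2}\le e^{-mr/128}$. ∎

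To prove Theorem 4.1 we may fix the shared random numbers and assume that exactly $B$ bits are sent. Cut the transcript into $K\le1+250B/m$ blocks of at most $\beta=\lfloor m/200\rfloor$ bits. Let $\Pi_j$ consist of the first $j$ blocks.

For the analysis only, we reveal part of the noise $\xi=(\zeta,\eta)$. Let $\mu$ be uniform on $[0,1/S]$ and let $\omega=\mu\xi+\sqrt\mu\,\omega_0$, where $\omega_0$ is standard Gaussian and both $\mu$ and $\omega_0$ are independent of everything else. Put
$$s=(\mu+1/S)^{-1}\in[S/2,S],\qquad(\zeta',\eta')=\xi-s\omega.$$
Given $(\mu,\omega)$, the vector $(\zeta',\eta')$ is $\mathcal N(0,sI)$ and is independent of $(z,M_0,N_0)$. Let $\mathcal F_j$ be generated by $(\mu,\omega,z,\Pi_j)$, and let $\Gamma_j=\operatorname{Cov}(\xi\mid\mathcal F_j)$.

The next lemma is the covariance estimate from stochastic localization, see Eldan [10] and El Alaoui and Montanari [15].

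**Lemma 4.2.** $E\|\Gamma_j\|_F^2\le2mS^2$.

**Proof:** Let $f(\mu)=E[\operatorname{tr}\Gamma_j\mid\mu]$. Then $f\ge0$ and $f(0)\le2mS$. Increasing $\mu$ by $h$ is equivalent to observing in addition $\xi$ plus independent $\mathcal N(0,I/h)$ noise. The best linear estimator from this observation shows that
$$f(\mu)-f(\mu+h)\ge h\,E\big[\operatorname{tr}\big(\Gamma_j^2(I+h\Gamma_j)^{-1}\big)\mid\mu\big].$$
So $f$ is nonincreasing, and $-f'(\mu)\ge E[\|\Gamma_j\|_F^2\mid\mu]$ almost everywhere. Average over $[0,1/S]$. ∎

Given $(\mu,\omega)$, the event $\Pi_j=\pi$ is the intersection of a condition on $(M_0,z+\zeta')$ and a condition on $(N_0,z+\eta')$. Therefore
$$(M_0,\zeta')\ \text{ and }\ (N_0,\eta')\ \text{ are independent given }\mathcal F_j. \tag{4.2}$$
For random vectors write $\langle f,f'\rangle=E f^Tf'$ and $|f|^2=\langle f,f\rangle$. Define
$$u_j=E[\zeta'\mid\mathcal F_j]/s,\qquad v_j=E[\eta'\mid\mathcal F_j]/s,\qquad X_j=|u_j|^2,\qquad Y_j=|v_j|^2.$$
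The sequences $u_j$ and $v_j$ are martingales starting at zero. By (4.2), $\langle u_j,v_j\rangle=E[\zeta'^T\eta'/s^2]=0$. It follows that for all $i,j$,
$$\langle u_i,v_j\rangle=\langle u_i,z\rangle=\langle v_j,z\rangle=0. \tag{4.3}$$
Finally put
$$r_j=(\rho'I-P)(v_j-z)-(1-\rho')u_j,\qquad r_j'=(Q-\rho I)(u_j-z)-\rho v_j. \tag{4.4}$$

**Lemma 4.3.** *If $\varphi$ is one of $z,u_i,v_i$ with $i\le j$, then $\langle\varphi,r_j\rangle=O(l_0)$ and $\langle\varphi,r_j'\rangle=O(l_0)$.*

**Proof:** First let $\varphi$ be any function of $(\mu,\omega,z,\Pi_j)$ which is smooth in $z$, with Jacobian $D\varphi$ in $z$. Assume that $\varphi$ and $D\varphi$ are square integrable, and grow at most polynomially in $z$ when the other arguments are fixed.

The data (4.1), and hence the transcript, are unchanged when $(z,\zeta',\eta')$ is shifted in any of the directions
$$(a,-a,-a),\ a\in R^m;\qquad(a,0,-a),\ Pa=0;\qquad(a,-a,0),\ Qa=a.$$
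Condition on $(\mu,\omega,M_0,N_0)$ and use Gaussian integration by parts in these directions. Afterwards replace $\zeta'/s$ and $\eta'/s$ by $u_j$ and $v_j$, as (4.2) allows. We get
$$E\operatorname{tr}D\varphi=\langle\varphi,z-u_j-v_j\rangle, \tag{4.5}$$
$$E\operatorname{tr}\big((I-P)D\varphi\big)=\langle\varphi,(I-P)(z-v_j)\rangle,\qquad E\operatorname{tr}(QD\varphi)=\langle\varphi,Q(z-u_j)\rangle.$$
Subtract $1-\rho'$ times (4.5) from the second identity, and $\rho$ times (4.5) from the third. This gives
$$\langle\varphi,r_j\rangle=E\operatorname{tr}\big((P-\rho'I)D\varphi\big),\qquad\langle\varphi,r_j'\rangle=-E\operatorname{tr}\big((Q-\rho I)D\varphi\big). \tag{4.6}$$
Both $P-\rho'I$ and $Q-\rho I$ have trace zero, which settles $\varphi=z$.

Now fix $(\mu,\omega)$ and a transcript $\Pi_i=\pi$ of positive probability. Let $f(x)$ be the probability over $M_0$ that the condition of processor I holds when $z+\zeta'=x$. Let $f_s$ be the convolution of $f$ with $\mathcal N(0,sI)$. Then $u_i=\nabla\ln f_s(z)$ and
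$$Du_i=\operatorname{Cov}(\zeta'\mid\mathcal F_i)/s^2-I/s.$$
The growth assumption holds. Indeed, Jensen's inequality gives
$$E[\|\zeta'\|^2\mid\mathcal F_i]\le4s\ln\big(2^{m/2}/f_s(z)\big),$$
and $\ln(1/f_s)$ grows at most quadratically. The same statements hold for $v_i$.

Apply Lemma 4.1(i) given $(\mu,\omega,z)$. The entropy of $\Pi_i$ is at most $B\ln2$, so
$$E\big\|E[P\mid\mathcal F_i]-\rho'I\big\|_F^2\le6B/m,$$
and likewise for $Q$. For $\varphi=u_i$ or $v_i$, the matrix $D\varphi$ is $\mathcal F_i$-measurable. By Lemma 4.2, both expressions in (4.6) are therefore at most
$$\frac4{S^2}\sqrt{\frac{6B}m}\,\sqrt{2mS^2}\le\frac{14\sqrt B}S\le14\,l_0$$
in absolute value. ∎

Write $\Delta u=u_{j+1}-u_j$ and $\Delta v=v_{j+1}-v_j$. The length of a block enters only through the factor $1/4$ in the next lemma. It is essential that blocks of length proportional to $m$, rather than to $l_0$, are allowed.

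**Lemma 4.4.** *The absolute value of $\langle\Delta u,P\Delta v\rangle$ is at most*
$$|\Delta u|\Big(\frac14|P\Delta v|+O(\sqrt{l_0})\Big).$$

**Proof:** Given $\mathcal F_j$, the vector $\Delta u$ belongs to a list of at most $2^\beta$ vectors, one for each possible next block. Using $P$, we build a subspace $V$, starting from $\{0\}$. As long as some vector $a$ of the list satisfies
$$\|P(I-P_V)a\|>\|a\|/4,$$
take the first such $a$ and adjoin the unit vector along $(I-P_V)a$ to $V$. The adjoined vectors $e_1,e_2,\dots$ are orthonormal and satisfy $\|Pe_i\|>1/4$.

Given $(\mu,\omega,z)$, the first $r$ of them are determined by $\Pi_j$ and by $r$ choices from the list. By Lemma 4.1(ii) and a union bound,
$$\Pr(\dim V\ge r)\le2^{B+r\beta}e^{-mr/128}\le2^Be^{-mr/256}.$$
The last bound also holds for real $r>0$. Integrating gives $E\dim V\le256(B\ln2+1)/m\le512B/m$.

Let $W=PV$, which is determined by $\mathcal F_j$ and $M_0$. Decompose $\Delta u$ along $V^\perp$ and $V$. The stopping rule gives
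$$\pm\,\Delta u^TP\Delta v\le\tfrac14\|\Delta u\|\,\|P\Delta v\|+\|\Delta u\|\,\|P_W\Delta v\|.$$
By (4.2), $\Delta v=E[\eta'/s-v_j\mid\mathcal F_{j+1},M_0]$. Jensen's inequality, (4.2) and Lemma 4.2 now yield
$$|P_W\Delta v|^2\le E\,\frac{\operatorname{tr}\big(P_W\operatorname{Cov}(\eta'\mid\mathcal F_j)\big)}{s^2}\le\frac4{S^2}\sqrt{E\dim V}\,\sqrt{2mS^2}=O\Big(\frac{\sqrt B}S\Big)=O(l_0).$$
The Cauchy-Schwarz inequality finishes the proof. ∎

**Lemma 4.5.** $X_{j+1}-X_j\le C(\delta X_j+m)$ *and* $Y_j\le(X_j+Cm)/\rho$.

**Proof:** By (4.4),
$$(I-P)(v_j-z)=r_j+(1-\rho')(u_j+v_j-z).$$
Since $I-P$ is a projection, the squared norm of this vector equals its inner product with $v_j-z$. Expand both, using (4.3) and Lemma 4.3. Do the same with $Q(u_j-z)=r_j'+\rho(u_j+v_j-z)$. We get
$$|r_j|^2=\rho'(1-\rho')(Y_j+m)-(1-\rho')^2X_j+O(l_0), \tag{4.7}$$
$$|r_j'|^2=\rho(1-\rho)(X_j+m)-\rho^2Y_j+O(l_0). \tag{4.8}$$
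Since $l_0=\rho m$, equation (4.8) gives the bound on $Y_j$.

Multiply (4.8) by $\rho'(1-\rho')/\rho^2\in[0.98/\rho,\,2/\rho]$ and add (4.7). The terms in $Y_j$ cancel, and the coefficient of $X_j$ is $(1-\rho')\delta$. Hence
$$|r_j|^2+|r_j'|^2/\rho\le C(\delta X_j+m). \tag{4.9}$$

Next, (4.4) gives
$$r_{j+1}=r_j+(\rho'I-P)\Delta v-(1-\rho')\Delta u,\qquad r'_{j+1}=r'_j+(Q-\rho I)\Delta u-\rho\Delta v. \tag{4.10}$$
By (4.2), $E[\Delta v\mid\mathcal F_j,M_0]=0$, so $\langle\Delta v,r_j\rangle=0$. In the same way $\langle\Delta u,r_j'\rangle=0$. Pair each equation of (4.10) with $\Delta u$ and with $\Delta v$. By (4.3) and Lemma 4.3,
$$|P\Delta v|^2=\rho'|\Delta v|^2+O(l_0),\qquad|Q\Delta u|^2=\rho|\Delta u|^2+O(l_0), \tag{4.11}$$
$$(1-\rho')|\Delta u|^2=\langle\Delta u,r_j\rangle-\langle\Delta u,P\Delta v\rangle+O(l_0), \tag{4.12}$$
$$\rho|\Delta v|^2=\langle\Delta v,r_j'\rangle+\langle\Delta v,Q\Delta u\rangle+O(l_0). \tag{4.13}$$
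From (4.12), Lemma 4.4, (4.11) and $\rho'\le2\rho$, we get
$$0.98\,|\Delta u|\le|r_j|+0.36\sqrt\rho\,|\Delta v|+O(\sqrt{l_0}).$$
From (4.13) and (4.11), we get
$$\sqrt\rho\,|\Delta v|\le|r_j'|/\sqrt\rho+|\Delta u|+O(\sqrt m).$$
Substitute the second inequality into the first and use (4.9). This gives $|\Delta u|^2\le C(\delta X_j+m)$. Since $u_j$ is a martingale, $|\Delta u|^2=X_{j+1}-X_j$. ∎

**Proof of Theorem 4.1:** Lemma 4.5 and $X_0=0$ give $X_K\le(m/\delta)e^{C\delta K}$. Therefore
$$\mathcal I:=|z-u_K-v_K|^2=m+X_K+Y_K\le\frac{Cm}{\rho\delta}\,e^{C\delta B/m}.$$
As in the proof of Hardy's inequality, take
$$\psi=(\|z-\widehat z\|^2+tm)^{-1},\qquad\varphi=\psi\,(z-\widehat z).$$
Then $\operatorname{tr}D\varphi\ge(m-2)\psi$ and $\|\varphi\|^2\le\psi$. By (4.5), $(m-2)E\psi\le\sqrt{\mathcal I\,E\psi}$. Hence
$$\Pr(\|z-\widehat z\|^2\le tm)\le2tm\,E\psi\le\frac{2tm\,\mathcal I}{(m-2)^2},$$
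which is the claim. ∎

We now pass to square systems by iterative refinement.

**Proof of Theorem 1.1(b):** Let a protocol with $B$ bits solve one of the two classes of inputs. On other inputs it may behave arbitrarily, subject to the limit of $B$ bits. Put $D=80000\,C_0$ and
$$l_0=\lfloor l/100\rfloor,\qquad m=\min\big\{\lfloor n/2\rfloor,\ \lfloor l_0/(D\varepsilon)^2\rfloor\big\},\qquad d=\big\lceil800\,\varepsilon\sqrt{l_0m}\,\big\rceil,$$
$$T=\lceil\ln(1/\varepsilon)\rceil,\qquad S=\varepsilon^216^{-T},\qquad R_i=2\sqrt m\,4^{-i}.$$
For small $\varepsilon_0$ these parameters meet the assumptions of this section, and
$$\delta\le1600\,\varepsilon\sqrt{m/l_0}\le\frac1{50C_0},\qquad\frac1{\rho\delta}=\frac md\le\varepsilon^{-2}. \tag{4.14}$$
We may assume $B\le l_0/\varepsilon^2$, since otherwise there is nothing to prove.

*A good event.* With probability at least $1/2$, all of the following hold:
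$$\|z+\eta\|\le R_0,\qquad\|\eta\|\le R_T,\qquad\|M_0(\zeta-\eta)\|\le\varepsilon R_T, \tag{4.15}$$
$$\|M_0a\|\ge80\,\varepsilon\|a\|\quad\text{for all }a\in\ker N_0. \tag{4.16}$$
By Markov's inequality, the conditions (4.15) fail with probabilities at most $(1+S)/4$, $\varepsilon^2/4$ and $1/100$.

For (4.16) we use the following bound [8, Theorem II.13]. For a standard Gaussian $k_1\times k_2$ matrix with $k_1\ge k_2$, each of the events
$$\sigma_{\min}\le\sqrt{k_1}-\sqrt{k_2}-t,\qquad\sigma_{\max}\ge\sqrt{k_1}+\sqrt{k_2}+t$$
has probability at most $e^{-t^2/2}$. Write $\ker N_0$ as the range of a standard Gaussian $m\times l_0$ matrix $G$, and take $t=\delta\sqrt{l_0}/10\ge80$. With probability at least $1-2e^{-t^2/2}$, we have $\sigma_{\min}(M_0G)\ge0.3\,\delta\sqrt{l_0}$ and $\sigma_{\max}(G)\le3\sqrt m$. The ratio of these bounds is $d/(10\sqrt{l_0m})\ge80\varepsilon$, which gives (4.16).

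*The square systems.* Start with $\widehat z_0=0$. Given a common vector $\widehat z_i$, the processors form the following equations in the unknowns $x^{(1)}\in R^m$ and $x^{(2)}$:
$$\text{I}:\ M_0x^{(1)}+\varepsilon Lx^{(2)}=\frac{M_0(z+\zeta-\widehat z_i)}{2R_i},\qquad\text{II}:\ N_0x^{(1)}=\frac{N_0(z+\eta-\widehat z_i)}{2R_i}.$$

- For the nonsingular class, $L$ consists of the last $d$ columns of $I_{l_0+d}$. The system is square. It is almost surely nonsingular, because the first $l_0$ rows of $M_0$ and the rows of $N_0$ are almost surely linearly independent.
- For the class $g^*=0$, take $L=I_{l_0+d}$ and give processor I also $l_0$ equations $0=0$. The system is again square.

Append new unknowns $x^{(3)}$ with the equations $x^{(3)}=0$, distributed so that the processors have $l$ and $n-l$ rows. This is possible because $3l_0\le l$ and $m\le n-l$. The resulting $N$ has full row rank, and the nonzero singular values of $M$ lie in $[1,\sqrt2]$.

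*One step of refinement.* The processors run the protocol on this system with fresh random numbers. Let $y$ be its output. Fix a $1/16$-net of the unit ball of $R^m$ with at most $33^m$ points. With $6m$ bits, processor II announces a point $y'$ of the net nearest to $y^{(1)}$. Both processors put $\widehat z_{i+1}=\widehat z_i+2R_iy'$.

Suppose that (4.15) and (4.16) hold, that $i<T$, and that $\|z+\eta-\widehat z_i\|\le R_i$. Put
$$y^\circ=\frac{z+\eta-\widehat z_i}{2R_i},\qquad e=\frac{M_0(\zeta-\eta)}{2R_i}.$$
Then $\|y^\circ\|\le1/2$ and $\|e\|\le\varepsilon/2$. The point $(y^\circ,0,0)$ shows that the input is admissible and that $g^*\le\varepsilon/2$. In the second class, $(y^\circ,e/\varepsilon,0)$ is an exact solution in the unit ball, so $g^*=0$.

With probability at least $2/3$, therefore, $y\in\mathcal Y$ and $g(y)\le3\varepsilon/2$. In that case $y^{(1)}-y^\circ\in\ker N_0$ and
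$$\|M_0(y^{(1)}-y^\circ)\|\le\sqrt2\,g(y)+\varepsilon\|y^{(2)}\|+\|e\|\le5\varepsilon.$$
By (4.16), $\|y^{(1)}-y^\circ\|\le1/16$. Hence $\|z+\eta-\widehat z_{i+1}\|\le R_{i+1}$.

*Conclusion.* After $T$ steps, $\|z-\widehat z_T\|^2\le4R_T^2=16^{1-T}m$ with probability at least $\frac12(2/3)^T$. The number of bits is
$$B'=T(B+6m)\le7Tl_0/\varepsilon^2.$$
Since $S^2\ge\varepsilon^{9.55}/256$ and $l\ge\varepsilon^{-12}$, we have $B'\le l_0^2S^2$ for small $\varepsilon_0$. Theorem 4.1 and (4.14) give
$$\tfrac12(2/3)^T\le16\,C_0\,16^{-T}e^{2T}\exp(C_0\delta B'/m).$$
As $\ln(32/3)>2.36$, it follows that $C_0\delta B'/m\ge T/4$ for small $\varepsilon_0$. Thus $B+6m\ge m/(4C_0\delta)$, and the right side is at least $12m$ by (4.14). So
$$B\ge\frac m{8C_0\delta}\ge\frac{\sqrt{l_0m}}{12800\,C_0\,\varepsilon}\ge cB^*.\qquad∎$$

## 5 Concluding remarks

For small $\varepsilon$ and $\varepsilon^{-12}\le l\le n/2$, we have determined the communication cost of (1.3) up to a constant factor. The lower bound explains the geometric mean. For random blocks, the cosines of the angles between the row space of $M$ and the null space of $N$ are at most of order $\sqrt{l/n}$. This reduces the effective number of iterations to order $\sqrt{l/n}/\varepsilon$, but each of them still costs order $n$ bits. The method of Section 2 attains the same total for arbitrary admissible blocks.

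Three questions remain open.

1. Theorem 1.1(b) treats nonsingular matrices and exactly solvable inputs separately. We have not proved it for their intersection, or for square matrices with a prescribed condition number.
2. We have not proved that the bound $O(l/\varepsilon)$ for symmetric systems is sharp.
3. The exponent $12$ has not been optimized. Some restriction on $\varepsilon$ is necessary, since processor I can send a rounded description of $\mathcal X$ at a cost logarithmic in $1/\varepsilon$. The exact range in which $B^*$ is the right order is unknown.

## References

[1] A. Alacaoglu, Y. Malitsky, Stochastic variance reduction for variational inequality methods, *COLT*, 2022.

[2] D. Alistarh, J.H. Korhonen, Towards tight communication lower bounds for distributed optimisation, arXiv:2010.08222.

[3] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, arXiv:1506.01900.

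[4] L.P. Barnes, Y. Han, A. Özgür, Lower bounds for learning distributions under communication constraints via Fisher information, *Journal of Machine Learning Research*, 21 (2020).

[5] A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, A. Gasnikov, Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees, *NeurIPS*, 2022.

[6] Y. Carmon, Y. Jin, A. Sidford, K. Tian, Variance reduction for matrix games, *NeurIPS*, 2019.

[7] A. Chakrabarti, O. Regev, An optimal lower bound on the communication complexity of Gap-Hamming-Distance, *SIAM Journal on Computing*, 41 (2012).

[8] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in [13].

[9] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842. See also [19].

[10] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probability Theory and Related Fields*, 176 (2020).

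[11] M. Ghadiri, Y.T. Lee, S. Padmanabhan, W. Swartworth, D.P. Woodruff, G. Ye, Improving the bit complexity of communication for distributed convex optimization, *STOC*, 2024.

[12] B.S. He, Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities, *Computational Optimization and Applications*, 42 (2009), 195-212.

[13] W.B. Johnson, J. Lindenstrauss (eds.), *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, 2001.

[14] I. Kremer, N. Nisan, D. Ron, On randomized one-round communication complexity, *Computational Complexity*, 8 (1999).

[15] A. El Alaoui, A. Montanari, An information-theoretic view of stochastic localization, *IEEE Transactions on Information Theory*, 68 (2022).

[16] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik, Distributed learning with compressed gradient differences, arXiv:1901.09269.

[17] Z. Peng, D.H. Wu, An inexact parallel splitting augmented Lagrangian method for large system of linear equations.

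[18] S. Rangan, P. Schniter, A.K. Fletcher, Vector approximate message passing, *IEEE Transactions on Information Theory*, 65 (2019).

[19] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.

[20] J.N. Tsitsiklis, Z.Q. Luo, Communication complexity of convex optimization, *Journal of Complexity*, 3 (1987).

[21] S.S. Vempala, R. Wang, D.P. Woodruff, The communication complexity of optimization, *SODA*, 2020.
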